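# A Law of the Iterated Logarithm for Fictitious Play

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the $n\times n$ identity game, fictitious play converges at rate $\Theta(t^{-1/2})$ when ties are broken lexicographically, while adversarial tie-breaking can slow it to $\Theta(t^{-1/n})$. We ask how much of this slowdown chance reproduces along a single run. For uniformly random tie-breaking and $n\ge3$, we find the exact almost-sure upper envelope of the duality gap, including its constant. It involves the $n$-fold iterated logarithm. In particular, Karlin's conjectured bound $O(t^{-1/2})$ fails with probability one on the $3\times3$ identity matrix.

## I. Introduction

By the minimax theorem, a zero-sum game with payoff matrix $A$ has mixed strategies $x,y$ at which the duality gap $\max_i(Ay)_i-\min_j(x^{\rm T}A)_j$ vanishes. Brown's *fictitious play* [3] is the classical way to learn such strategies. At each step, the players simultaneously best-respond to the empirical distribution of each other's past moves. Let $f(t)$ be the duality gap of these distributions after $t$ steps. Robinson [10] proved that $f(t)\to0$, and her argument gives $O(t^{-1/(2n-2)})$ for $n\times n$ games [11]. Karlin expected more.

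**Conjecture 1** ([7]). *In every zero-sum game, $f(t)=O(t^{-1/2})$.*

Daskalakis and Pan [5] refuted this on the identity matrix $I_n$, by breaking ties so that $f(t)=\Theta(t^{-1/n})$. On the same matrix, Abernethy, Lai and Wibisono [1] proved that lexicographic tie-breaking gives $\Theta(t^{-1/2})$.

An indifferent player would instead choose uniformly among the best responses, afresh at every step. Daskalakis and Pan simulated random tie-breaking, saw behavior consistent with Karlin's rate, and left its analysis open. Yet every finite piece of their construction has positive probability under this rule, and an infinite run has infinitely many opportunities. This suggests a finer question: *how much of the adversary's work does chance eventually do?* Write $\ln_k$ for the $k$-fold iterate of the natural logarithm.

**Theorem 1.** *For every $n\ge3$, fictitious play for $I_n$ with independent uniform tie-breaking satisfies, almost surely,*
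$$\limsup_{t\to\infty}\ f(t)\,\frac{\sqrt t\ \ln_n t}{\sqrt{\ln\ln t}}=\sqrt{\frac{2\ln2}{3n}}.$$

Thus $\sqrt t\,f(t)$ is unbounded on almost every run. Its peaks have order $\sqrt{\ln\ln t}/\ln\ln\ln t$ for $I_3$, order $\sqrt{\ln\ln t}/\ln\ln\ln\ln t$ for $I_4$, and so on. As in [5], each extra strategy allows one more level of nesting. The adversary's $n$-th root becomes an $n$-fold logarithm.

**Remark 1.** The case $n=2$ is different. There, Claim 2 below gives $f(t)\sim(2t)^{-1/2}$ almost surely.

*Related Work.* Karlin's bound holds for weighted rock-paper-scissors under symmetric play [9]. Wang [12] found a game with rate $t^{-1/3}$ and no ties after a prescribed first move. Abernethy, Lazarsfeld and Wibisono [2] obtained every rate $t^{-1/k}$ in this way, and their smallest counterexample is $7\times7$. These results concern specially designed matrices. For $I_n$ with random ties and $n\geq 3$, we know of no published improvement on Robinson's bound.

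Our weights are the weight vector of [1], and a single "ring" below corresponds to one of their sync–split pairs. Our collisions are what lexicographic tie-breaking rules out. One of their two outcomes is the move in the double pouring puzzle [6]. Claim 3 is a lattice relative of volume arguments for learning dynamics, such as [4]. The final Borel–Cantelli steps follow the classical law of the iterated logarithm [8].

## II. Preliminaries

**Basic Definitions:** Following [5], let $U,V\in\mathbb Z^n$ count the moves of the row and column players, starting from zero. A step draws $i$ uniformly from $\arg\max V$ and, independently, $j$ uniformly from $\arg\min U$. It adds $e_i$ to $U$ and $e_j$ to $V$. The *gap* is $G=\max V-\min U=tf(t)$, and an increase in $G$ is called *gain*.

Put $r=n-1$. Positive constants $c,C$, and implied constants, may depend on $n$ and on fixed parameters. The large parameter $H$ will be of order $\sqrt t$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $H^{-\omega(1)}$.

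**Tokens:** Call $m=\min U$ the *clock*. The steps taken while it equals $m$ form *tick* $m$. During a tick, $\max V$ rises only when the column player chooses some $j$ with $U_j=m$ and $V_j$ maximal. The row player then chooses $j$ at the next step, so this happens at most twice for each $j$. Hence ticks are finite and gain at most $2n$.

The last step of a tick raises the only minimal component of $U$, so both players choose that index. Every tick $m\ge1$ therefore begins with a *leader*: an index $i$ that is the unique maximizer of $V$ and has $U_i=m$. The other $r$ indices are *tokens*. Token $k$ has *alarm* $\alpha_k=U_k$ and *weight*
$$w_k=(\max V-V_k)+(U_k-m).$$
We observe these at the beginnings of ticks, where
$$w_k>\alpha_k-m\ge0,\qquad \sum_k w_k=nG,\qquad nm\le t\le nm+nG.$$
A token *rings* when the clock reaches its alarm. A *collision* is a tick in which at least two tokens ring. A token that does not ring is played by neither player, so its alarm is unchanged and its weight rises by the gain.

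**Claim 1.** *(a) If no token rings, the gain is zero.*

*(b) If only token $k$ rings, there is a pair $(\xi,\zeta)$ of independent fair bits, called its coin, such that the gain is $g=\xi+\zeta$ and, after relabeling,*
$$\alpha_k\leftarrow m+w_k+g+\xi,\qquad w_k\leftarrow w_k+2g.$$

*(c) Suppose exactly two tokens ring, with weights $x\le y\le H^{1.1}$. Their total weight rises by three times the gain, and each new alarm is $m+(\text{new weight})+O(1)$. The collision has one of two types, each of probability at least $1/4$. W.o.p. the new weights are, up to $O(H^{0.6})$,*
$$\text{type A: }\ (2x,\ y-x),\qquad\qquad\text{type B: }\ \Big(\frac{3x+y}2,\ \frac{y-x}2\Big).$$
*A new weight takes any given value with probability $O(x^{-1/2}\ln^2H)$.*

*Proof of Claim 1:* Let $i$ be the leader. In (a), the tick is the single step $(i,i)$.

In (b), let $\xi=1$ if the column player chooses $i$ in the first step. Afterwards she must choose $k$. After $w_k+2\xi$ steps in all, in which the row player chooses $i$, we have $V_k=V_i$. Let $\zeta=1$ if he resolves this tie in favor of $i$. The tick ends after $1+\zeta$ more steps, with leader $k$. Index $i$ now has the stated alarm and weight, and we regard it as the same token.

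In (c), after the first step the column player chooses uniformly between the two tokens until one of them, $j$, has $V_j=V_i$. Let $D$ be the amount by which the other, $k$, then trails. Negative binomial estimates show that $D=y-x+O(\sqrt y\ln H)$ w.o.p., and that each value of $D$ has probability $O(x^{-1/2})$.

Now the row player chooses from $\{i,j\}$ and the column player from $\{j,k\}$. There are three cases.

- The choice $(i,k)$ repeats the situation. W.o.p. this occurs at most $\ln^2H$ times. If it exhausts $D$, call the collision type A.
- If the column player chooses $j$, the row player then chooses $j$ until $V_k$ catches up. Token $j$ ends with weight $D+O(\ln^2H)$. This is type A.
- If the choice is $(j,k)$, the column player is left with $k$, while the row player stays tied between $i$ and $j$. Token $j$ ends with weight $\mathrm{Bin}(D,\frac12)+O(\ln^2H)$. This is type B.

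The bound on point probabilities follows, using $\sum_D\binom Dz2^{-D}=2$ for type B. The total weight follows from $\sum w_k=nG$. The alarms are as stated because $V_i,V_j,V_k$ all end within $2n$ of the maximum. $\Box$

**Free Process:** In the *free process*, each token has its own sequence of independent coins, and rule (b) is applied at every ring. Simultaneous rings use the weights from the beginning of the tick, and their effects are added. The true dynamic is free between collisions. Put $\Lambda=\sum_k1/w_k$.

**Claim 2.** *Run the free process from any state for $4H^2$ ticks. W.o.p. the following hold on every interval, where $u$ denotes its length. The gain is $O(\sqrt u+\ln^2H)$. If $u\ge H^{0.9}$, all final weights are at least $c\sqrt u$. Finally, the equations*
$$G'=\Lambda,\qquad w_k'=1/w_k+\Lambda\tag{1}$$
*hold in integrated form with error $O(H^{0.6})$.*

*Proof of Claim 2:* By Hoeffding's inequality, w.o.p. any $N$ consecutive rings of a token gain $N\pm\sqrt N\ln H$. They therefore leave it with weight at least $N-\ln^2H$. A ring at weight $w$ is followed by the next one between $w$ and $w+3$ ticks later. So $N=O(\sqrt u+\ln^2H)$, and a token of final weight $w$ has $N\ge u/(w+3)-1$. This proves the first two assertions.

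Between consecutive rings at weights $w$ and $\tilde w$, the integral of $1/w_k$ lies between $1-\ln(\tilde w/w)$ and $1+3/w$. Summing gives $N=\int1/w_k+O(\ln^2H)$, and (1) follows. $\Box$

**Outline of our Argument:** By (1), a single nearly empty token produces gain $\sqrt u$ in $u$ ticks. To reach $G=\sqrt{Km}$, collisions must therefore empty a token about $K$ times. We show that weights $x,y$ collide at rate $\Theta(1/(xy))$. Emptying a token into one that is $\rho$ times heavier takes about $\log_2\rho$ doublings, and has probability about $\exp(-\kappa\ln^2\rho)$, where
$$\kappa=\frac3{2\ln2}.$$
With two tokens, $\rho\approx K$. A third token can occasionally relieve the second, keeping $\rho\approx\ln K$, and each further token adds a logarithm. The rarest events that recur forever have probability about $1/\ln m$ per doubling of the clock. This leads to $\kappa K(\ln_{n-2}K)^2\approx\ln\ln m$.

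## III. The Law of the Iterated Logarithm

We will see that $t\sim nm$, so Theorem 1 is equivalent to the following.

**Theorem 2.** *For every $n\ge3$, almost surely*
$$\limsup_{m\to\infty}\ \frac{G^2}{m}\cdot\frac{\kappa(\ln_nm)^2}{\ln\ln m}=1.$$

*Proof of Theorem 2:* We first show that collisions are rare.

**Claim 3.** *Almost surely, for all large $m$, at most $C\ln m$ collisions precede clock $m$.*

*Proof of Claim 3:* Fix $(U,V)$ and let $J=\arg\min U$. Let $P(\cdot\mid j)$ be uniform on $\arg\max(V-e_j)$, and let $Q(\cdot\mid i)$ be uniform on $\arg\min(U-e_i)$. Then $Q(\cdot\mid i)$ is a mixture of the point mass at $i$, with some coefficient $b_i$, and the uniform law on $J$. For $i\in J$ we have $b_i=1$. Let $\bar P$ be the average of $P(\cdot\mid j)$ over $j\in J$. The transition probabilities *into* $(U,V)$ sum to
$$\sum_{i,j}P(i\mid j)Q(j\mid i)=1-\sum_ib_i\big(\bar P(i)-P(i\mid i)\big).$$
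Every term of the last sum is nonnegative, since $P(i\mid i)>0$ implies $P(i\mid j)=1$ for $j\ne i$.

In a collision, consider the first state in which a ringing token $j$ ties the leader in $V$. There $b_j=1$, $P(j\mid j)=0$ and $\bar P(j)\ge1/4$. So the incoming probabilities sum to at most $3/4$.

Let $N_t$ count visits, up to step $t$, to states with incoming sum at most $3/4$. By induction on $t$, each state contributes at most $1$ to $\mathbb E(4/3)^{N_t}$. Hence $\mathbb E(4/3)^{N_t}\le(t+1)^{2n}$. Since $t=O(m)$, Markov's inequality and Borel–Cantelli finish the proof. $\Box$

Applying Claim 2 between collisions, we find that almost surely, for large $m$,
$$c\sqrt{m/\ln m}\le G\le C\sqrt{m\ln m}.\tag{2}$$
In particular $t\sim nm$. Also, for large $i$, at least half of the first $i$ dyadic ranges of the clock contain $O(1)$ collisions. Each of these contains a collision-free stretch of length at least $cm$, which we call a *long stretch*.

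We next need collision probabilities up to constant factors. Fix a sufficiently small $\varepsilon=\varepsilon(n)>0$. On the range $2^i\le m<2^{i+1}$, put $H=2^{i/2}$ and make the following definitions.

- A state is *balanced* if all weights lie in $[H^{1-\varepsilon},H^{1+\varepsilon}]$.
- The range is cut into *windows* of length $T\asymp H^{2-10\varepsilon}$. The first $H^{1.9}$ ticks of a window are its *warm-up*.
- A collision is *regular* if it involves just two tokens, its window began in a balanced state, and it is that window's first collision after the warm-up.

The *censored process* follows Claim 1(c) at regular collisions and the free rule at all other ticks.

**Lemma 1.** *Part 1: Given the past and a balanced state at the start of a window, the censored process has a regular collision of $k$ and $l$ in that window with probability $\Theta(T/(w_kw_l))$.*

*Part 2: Almost surely, all but finitely many collisions of the true dynamic are regular.*

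The lemma is proved in the Appendix. For each $i$, couple the true dynamic with a copy censored from clock $2^i$ on, so that they agree until the next irregular collision. By Part 2, almost surely one of these countably many copies agrees with it forever. We may therefore compute probabilities in a censored process, while still using almost-sure properties of the true one.

**Units:** We will choose a large $K\le\ln\ln m$ and a unit $h$ within a polylogarithmic factor of $H$. Weights and gain are measured in units of $h$, and the clock in units of $h^2$. This preserves (1) and Part 1 of the lemma.

The errors in Claims 1 and 2, summed over $O(\ln m)$ collisions, become $O(H^{-1/3})$. No argument below needs accuracy better than $K^{-O(1)}$ or magnifies an error by more than $\exp(K^{O(1)})=H^{o(1)}$. We therefore omit these errors, and the exceptional events of probability $H^{-\omega(1)}$. Define
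$$L_r=K,\qquad L_j=\ln L_{j+1}\quad(1\le j<r).$$
For our choices of $K$, we have $L_1\sim\ln_nm$. Fix a small $\beta>0$.

**Upper bound:** Let a collision of weights $x\le y$ *cost* $\ln^+x+\ln^+y$, where $\ln^+=\max(0,\ln)$.

**Claim 4.** *If the gap rises from $o(1)$ to $K$ in time at most $K$, the total cost is at least $(1-o(1))\kappa KL_1^2$.*

*Proof of Claim 4:* Assume the cost is at most $\kappa KL_1^2$. We measure sets of moments by the gain made during them. Put $\ell_j=L_j/L_1^3$.

First, outside a set of gain $o(K)$, the $j$-th lightest weight is at least $\ell_j$ for every $j\ge2$. For $j=r$ this follows from $\sum w_k=nG$, and we proceed downward. Call a collision *$j$-heavy* if it involves a weight of at least $\sqrt{L_{j+1}}$. Each costs at least $L_j/2$, so there are $O(KL_1^2/L_j)$ of them. Discard the $\ell_j$ units of gain following the start and following each of them. This loses $O(K/L_1)$.

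Take a remaining moment at which the $(j+1)$-st lightest weight is at least $\ell_{j+1}$. A token that collided during the last $\ell_j$ units of gain now weighs at most $2\sqrt{L_{j+1}}+2\ell_j<\ell_{j+1}$. So the $j$ lightest tokens collided only among themselves in that period, and their total weight rose by at least $j\ell_j$. This completes the induction.

Now cut the history into blocks of gain $L_1$. Discard blocks in which these weight bounds never hold together and, if $r\ge3$, blocks containing a 2-heavy collision. This loses $o(K)$. In a remaining block, only one fixed pair of tokens can collide. Its weights $x\le y$ have sum at least $\ell_2/2$, and any other token weighs at least $\ell_3/2$.

Call a moment of such a block *active* if $x\le L_1$. At inactive moments $\Lambda\le r/L_1$, so the active moments carry gain $(1-o(1))K$. Put
$$d=\min\{x,\ (y-x)/2\}.$$
Start a *cycle* at the first active moment not yet covered. End it when $d$ exceeds $\ell_2/20$, in which case it is *complete*, or when the block ends.

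Within a cycle, type A doubles $d$ and type B preserves it. Between collisions, $x$ increases and $(y-x)'=-(y-x)/(xy)$. Since $\int1/(xy)\le4L_1/\ell_2$ over a block, $d$ can shrink only by a factor $1-o(1)$ in total.

At active moments we have $d=x$, $\Lambda=(1+o(1))/x$ and $d'=(2-o(1))\Lambda$. Thus, if $\Gamma$ is the active gain so far in the cycle, then $x\ge(2-o(1))\Gamma$ at active moments, and $(\Gamma^2)'\le1+o(1)$. A cycle of duration $\tau$ therefore has active gain at most $(1+o(1))\sqrt\tau$. By Cauchy–Schwarz there are at least $(1-o(1))K$ cycles. All but $O(K/L_1)$ of them are complete.

In a complete cycle, $d$ starts at most $L_1$, and (1) adds at most $2L_1$ to it. So the cycle contains at least $\log_2(\ell_2/(60L_1))$ collisions. The $i$-th from the end has $x\ge2^{-i}\ell_2/20-L_1$ and $y\ge\ell_2/4$. As $\ln\ell_2\sim L_1$, the cycle costs at least
$$(1-o(1))\sum_{i\le L_1/\ln2}(2L_1-i\ln2)=(1-o(1))\kappa L_1^2.\qquad\Box$$

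For $m=\lceil(1+\beta)^i\rceil$, take
$$K=(1+\beta)\frac{\ln\ln m}{\kappa(\ln_nm)^2},\qquad h=\sqrt{m/K}.$$
Start counting cost at a window boundary near clock $m/\ln^2m$, when the gap is $o(1)$ units by (2). In a window that begins balanced, weights change by a factor $1+o(1)$ before its regular collision. A collision with $y\le1$ costs nothing. Part 1 therefore bounds the conditional expectation of $e^{\text{cost of the window}}$ by $1+CT(1+\Lambda)$. Hence
$$\exp\Big(\text{cost}-C\sum T(1+\Lambda)\Big)$$
is a supermartingale, where the sum runs over the windows so far that began balanced.

With probability at least $1-(\ln m)^{-1-\beta/2}$, its logarithm never exceeds $(1+\beta/2)\ln\ln m$. Suppose the gap reached $K$ units by clock $m$. The sum would then be $O(K)=o(\ln\ln m)$, while Claim 4 would give cost at least $(1+\beta-o(1))\ln\ln m$. By Borel–Cantelli, this happens for only finitely many $i$. Since $G$ is nondecreasing and $\beta$ is arbitrary, the limsup is at most $1$.

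**Lower bound:** A *launch* is a window boundary $m_0$ at which all weights, in the original units, lie in $[c\sqrt{m_0},\sqrt{m_0\ln\ln m_0}]$. At a launch take
$$K=(1-\beta)\frac{\ln\ln m_0}{\kappa(\ln_nm_0)^2},\qquad h=\sqrt{m_0}\,K^{-1/3}.$$
The clock then reads $K^{2/3}$ units, and all weights lie in $[cK^{1/3},K]$.

**Claim 5.** *From a launch, with probability at least $\exp(-(1+o(1))\kappa KL_1^2)$, the process gains $(1-o(1))K$ within time $(1+O(\beta))K$.*

*Proof of Claim 5:* We demand certain collisions and forbid all others. The *price* of a requirement is minus the logarithm of its conditional probability. By Part 1, demanding a collision of given type between weights $x,y$, in an interval of length $\tau\le xy$, has price at most $\ln(xy/\tau)+O(1)$. All weights will be at least $K^{-O(1)}$ at such times, so the state is balanced. Forbidding the other collisions has price $O(\int\sum_{k<l}1/(w_kw_l))$. At most one weight will be below $1$ at any time, so this is $O(\int\Lambda)=O(K)$.

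For a pair $x\le y$, write $S=x+y$ and $\theta=x/S$. Type A sends $\theta$ to $\|2\theta\|$, where $\|\cdot\|$ is the distance to the nearest integer. Type B sends it to $\frac12-\theta$. Between collisions,
$$\theta'=\frac{y-x}{S^2}\Big(\Lambda+\frac1x+\frac1y\Big).\tag{3}$$

*Steering.* Suppose all weights are at least $1$, that $S\le R$ with $R$ large, and that $\theta^*\in[1/R,1/3]$. We can bring $\theta$ within $R^{-2}$ of $\theta^*$ at price $O(\ln^2R)$, using time and gain $O(1/R)$, as follows.

If $\theta>1/4$, demand a type B collision within time $R^{-2}$. Then wait for time $R^{-2}$, after which all weights exceed $1/R$. Choose $q$ with $R^4\le2^q<2R^4$. By (3), $\theta$ rises by at least $R^{-4}$ in the next $R^{-2}$ units of time, so it reaches a value with $\|2^q\theta\|=\theta^*$. From that moment, demand $q$ type A collisions in consecutive intervals of length $R^{-20}$. All intermediate fractions are at least $cR^{-5}$. So (3) moves $\theta$ by $O(R^{-15})$ per interval, and the final error is $O(R^{-11})$.

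*The schedule.* Set $\rho_1=1.5$, $\rho_2=L_2$, and $\rho_j=L_j^2$ for $j\ge3$. For each $j<r$, steer the pair $(j,r)$ so that $w_j=\rho_j+o(1)$. This has price $O(\ln^2K)$. Then perform $\lfloor K\rfloor$ rounds, always naming tokens in order of weight. A round waits until $w_1=2$ and continues as follows.

1. For $j=r-1,\dots,3$: if $w_j>2\rho_j$, steer $(j,j+1)$ to return $w_j$ to $\rho_j+o(1)$. This has price $O(\rho_j)$.

2. If $r\ge3$ and $w_1+w_2>2\rho_2$, steer $(1,2)$ to the ratio $2:9$. In a suitable scale, the three lightest weights are $(2,9,4v-11)$ with $v$ large. Demand these five collisions, each within time $1/\rho_2$:
$$\begin{aligned}(2,9,4v-11)&\xrightarrow{B}(2,\,2v-10,\,2v+8)\xrightarrow{B}(v-6,\,v-2,\,2v+8)\\&\xrightarrow{A}(v-6,\,v+10,\,2v-4)\xrightarrow{B}(8,\,2v-4,\,2v-4)\\&\xrightarrow{A}(0,\,8,\,4v-8).\end{aligned}$$
At price $O(\rho_2)$, this makes $w_1=o(1)$ and multiplies $w_1+w_2$ by $8/11+o(1)$. The round ends.

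3. If step 2 does not apply, empty token 1 into token 2 as described next.

*Emptying token 1.* The schedule ensures that $S=w_1+w_2\to\infty$, that $S=O(L_2)$, and that all other weights exceed $S$. So (3) gives $\theta'\asymp1/(xS)$ for $\theta\le1/3$. Choose a dyadic rational $\theta_0\in[(1+\beta)\theta,(1+2\beta)\theta]$ with numerator $O(1/\beta)$, and put
$$\theta_j=2^j\theta_0,\qquad\delta_j=2^{-j}/(SL_1^2).$$
For each $j\ge0$ with $\theta_j\le1/4$, demand a type A collision while $\theta\in[\theta_j-2\delta_j,\theta_j-\delta_j]$. It leaves $\theta\in[\theta_{j+1}-8\delta_{j+1},\theta_{j+1}-4\delta_{j+1}]$, just below the next interval.

The initial wait is $O(\beta)$. Each interval and each later wait lasts $\Theta(L_1^{-2})$. The price is at most
$$\sum_{j\le\log_2S}\big(\ln(2^jSL_1^2)+O(1)\big)\le(\kappa+o(1))L_1^2.$$
Now $\theta$ is within $O(S^{-2})$ of a dyadic rational with denominator $O(1/\beta)$. A bounded number of further type A collisions, each within time $1/S$, leave $w_1=o(1)$. Their price is $O(L_1)$.

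*Accounting.* An operation in step 1 lowers $w_1+\dots+w_j$ by $\Omega(\rho_j)$ at price $O(\rho_j)$. The same holds for step 2 with $j=2$. Each partial sum is replenished only by (1), which adds $O(K)$ in all. So these steps have total price $O(K)$.

Finally, $2/w_1\le w_1'\le2\Lambda$. Raising $w_1$ from $o(1)$ to $2$ thus takes time at most $1$ and gains at least $1-o(1)$. Summing over the rounds proves the claim. $\Box$

By Claim 2 and the upper bound, every sufficiently late long stretch contains a launch. Start each attempt at the first launch after the previous attempt's time has expired. An attempt spans $O(\ln K)$ dyadic ranges, so the $\nu$-th has $\ln m_0\le\nu^{1+o(1)}$. Its conditional probability of success is at least $(\ln m_0)^{-1+\beta/2}$.

These probabilities have infinite sum. By Lévy's conditional Borel–Cantelli lemma, infinitely many attempts succeed. Each success gives $G^2/m\ge(1-O(\beta))K$, so the limsup is at least $1$. $\Box$

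**Remark 2.** The peaks are exceptional. If the $j$-th dyadic range contains $N_j$ collisions, Claim 2 bounds the gap at clock $2^i$ by $O(\sum_{j<i}\sqrt{(N_j+1)2^j})$. By Claim 3, the averages of $G/\sqrt m$ over $m=2,4,\dots,2^i$ then stay bounded almost surely. This agrees with the simulations reported in [5].

## Appendix: Proof of Lemma 1

We return to the original units. Until the proof of Part 2, we study the free process with its clock reset to $0$. Let $w_k$ denote the initial weights and $a$ their minimum. Token $k$ rings at times $\alpha_k^0<\alpha_k^1<\cdots$, with gains $g_k^0,g_k^1,\dots$. Its ring number $p$ is *due* at $\alpha_k^0+pw_k$. The *default* coin is $(\xi,\zeta)=(0,1)$.

In $T$ ticks the gain is $O(1+T/a)$. So if $T=O(a^{2-\gamma})$ with $0<\gamma<1$, weights change by a factor $1+O(a^{-\gamma})$.

**Claim 6.** *Let $a\le T\le ca^2$, and consider two runs from the same state, the second marked by tildes. Suppose that, for each token, the partial sums of $\tilde g-g$ over rings occurring by time $T$ in the first run have absolute value at most $W$, where $W\ge1$. Then every alarm set by time $T$ in the first run satisfies*
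$$\tilde\alpha_k^p-\alpha_k^p=\sum_{l,i}(1+\mathbf 1_{l=k})\,\#\{q<p:\alpha_k^q>\alpha_l^i\}\,(\tilde g_l^i-g_l^i)+O\Big(p+\frac{pWT}{a^2}\Big).$$
*This difference is $O(pW)$.*

*Proof of Claim 6:* We show that the difference is at most $E=C_1WT/a$ in absolute value, by induction on the time at which the alarm is set. Consider ring $q<p$ of $k$. The hypothesis covers this ring, all earlier rings, and all alarms pending at that time. So the number of rings of $l$ preceding it differs between the runs by at most $1+2E/a$. The weight of $k$ at this ring therefore differs by
$$\sum_l(1+\mathbf 1_{l=k})\sum_{i:\ \alpha_l^i<\alpha_k^q}(\tilde g_l^i-g_l^i)+O(1+E/a).$$
Summing over $q<p$ gives the formula. Since $p\le2T/a$, the total is at most $C(T/a)(W+E/a)$. This is at most $E$ for large $C_1$ and small $c$. $\Box$

Fix two tokens $k,l$ and a ring $Q$ of $l$. Let $D_q^P$ be the value of $\alpha_k^P-\alpha_l^Q$ when the coins of $k$ numbered $P-q$ and higher are replaced by the default.

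**Claim 7.** *Fix $b\ge0$ and $\gamma\in(0,0.01]$. Suppose $w_k\le\frac32w_l$, and ring $Q$ of $l$ is due at $T\le a^{2-\gamma}$.*

*(a) Token $k$ rings within $b$ ticks of $\alpha_l^Q$ with probability $O(1/w_k+(w_k/T)^{3/2})$.*

*(b) Let $q_*$ be a sufficiently large constant. If $T\ge w_k^{1.8}$ and $a$ is large, then for some $q\in[\sqrt{q_*},q_*]$,*
$$\sum_P\Pr(0\le D_q^P\le q^{3/2})\ge c/w_k.$$

*Proof of Claim 7:* Condition on the coins of all tokens except $k$. Let $p_0=\lfloor T/(2w_k)\rfloor\le a^{1-\gamma}$. We may assume $p_0>q_*$, since otherwise (a) is trivial. Put $p_{i+1}=\lfloor p_i^{1-\gamma/6}\rfloor$, and stop at the first $J$ with $p_J\le q_*$. Define
$$\sigma_i^2=\frac12\Big(2-\frac{w_k}{w_l}\Big)^2\sum_{p_{i+1}<\nu\le p_i}\nu^2\asymp p_i^3,\qquad R_i=C_2p_i^2,$$
$$\lambda_0=\min(\sigma_0,2w_k),\qquad\lambda_{i+1}=\sigma_ip_i^{-\gamma/2}.$$
Let $\mu_i$ be the sum of the laws of $D^P_{p_i}$ over $1.5p_0\le P\le2.5p_0$. Let $M_i$ and $M_i^-$ be the supremum and infimum of $\mu_i(I)/\lambda_i$ over intervals $I\subset[-R_i,R_i]$ of length $\lambda_i$.

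*The first scale.* Claim 6, applied to a single changed coin, gives
$$D_{p_0}^{P+1}-D_{p_0}^P=(1+o(1))w_k+O(p_0)=(1+o(1))w_k$$
for every outcome. These values extend beyond both ends of $[-R_0,R_0]$. Hence $M_0\le3/\lambda_0$. In case (b), also $M_0^-\ge1/(2w_k)$ and $\lambda_0/\sigma_0=o(1)$.

*From one scale to the next.* Apply Claim 6 starting at ring $P-p_i$ of $k$. If either $D^P_{p_i}$ or $D^P_{p_{i+1}}$ lies in $[-R_i,R_i]$, they differ by $O(p_i^2)$, which is at most $R_i/2$ for large $C_2$. So only outcomes with $|D_{p_i}^P|\le R_i$ contribute to $\mu_{i+1}$ on $[-R_{i+1},R_{i+1}]$.

Condition on the coins before number $P-p_i$, and suppose $|D_{p_i}^P|\le R_i$. Claim 6 gives
$$D^P_{p_{i+1}}-D^P_{p_i}=\sum_{p_{i+1}<\nu\le p_i}c_\nu(g_k^{P-\nu}-1)+O(p_i+p_i^{1-\gamma}W).$$
The coefficients are determined by the conditioning, and satisfy
$$c_\nu=(2-w_k/w_l)\nu+O(p_i^{1-\gamma}).$$
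Here we used $R_i/w_l=O(p_i^{1-\gamma})$. By Hoeffding's maximal inequality, $W$ is subgaussian at scale $\sqrt{p_i}$. The increment is therefore subgaussian at scale $\sigma_i$. By Berry–Esseen, its distribution function is within $O(p_i^{-\gamma}\ln p_i)$ of that of $\sigma_iZ$, with $Z$ standard normal.

For $I\subset[-R_{i+1},R_{i+1}]$ of length $\lambda_{i+1}$, put $\phi(x)=\Pr(x+\sigma_iZ\in I)$. Use the normal approximation within distance $\sigma_i\ln p_i$ of $I$, and the tail bound elsewhere. This gives
$$\mu_{i+1}(I)=\int_{-R_i}^{R_i}\phi\,d\mu_i+O(M_i\sigma_ip_i^{-\gamma}\ln^2p_i).$$
The function $\phi$ has integral $\lambda_{i+1}$ and total variation $O(\lambda_{i+1}/\sigma_i)$. Summing over intervals of length $\lambda_i$ yields
$$M_{i+1}\le(1+\eta_i)M_i,\qquad M_{i+1}^-\ge M_i^--\eta_iM_i,$$
where $\eta_i=C(\lambda_i/\sigma_i+p_i^{-\gamma/4})$. The sum $\sum_{i\ge1}\eta_i$ tends to zero as $q_*\to\infty$. Also $\eta_0=O(1)$, and $\eta_0=o(1)$ in case (b).

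Thus $M_J=O(1/\lambda_0)$, and $M_J^-\ge c/w_k$ in case (b). Since $1\le\lambda_J\le p_J^{3/2}$, part (b) follows with $q=p_J$. If $|\alpha_k^P-\alpha_l^Q|\le b$, then $P$ is in our range and Claim 6 gives $|D_{p_J}^P|\le R_J=O(1)$. This proves (a). $\Box$

Suppose $l$ rings at time $s$. Call the state at $s$ *crowded*, relative to $k,l$, if there are a token $j\notin\{k,l\}$ and integers $|p|,|q|\le H^{0.002}$ such that $\alpha_j+pw_j$ is within $H^{0.95}$ of one of the following:

- $\alpha_i+qw_i$, for a token $i\ne j$;
- $s+qv$, for one of the four weights $v$ that the formulas of types A and B assign to $k,l$.

This definition uses the alarms and weights at time $s$. An uncrowded collision involves only two tokens.

**Claim 8.** *Start from a balanced state with $w_k\le w_l$, and let ring $Q$ of $l$ be due between $H^{1.9}/2$ and $O(H^{2-10\varepsilon})$. For fixed $b$, the probability that $k$ rings within $b$ ticks of $s=\alpha_l^Q$ and the state at $s$ is crowded is $O(H^{-1.04})$.*

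*Proof of Claim 8:* Write $\lesssim$ for inequalities up to a factor $H^{O(\varepsilon)}$. Let $E$ be the event in the claim. Define $E^+$ by replacing $b$ with $H^{3/4+C\varepsilon}$ and doubling both thresholds in the definition of crowded.

Restart the process at ring $Q-\lfloor H^{2/3}\rfloor$ of $l$, and let $T_1$ be the new due time of ring $Q$. Up to that ring, each token rings $\lesssim H^{2/3}$ times. So weights change by $\lesssim H^{2/3}$, and rings are displaced from their due times by $\lesssim H^{1/3}$ periods.

Compare with the run in which all coins are default. W.o.p. Claim 6 applies with $W\lesssim H^{1/3}$, so alarms move by $\lesssim H$. The ring numbers of the alarms pending at $s$ therefore have $\lesssim1$ possible values. For each choice, w.o.p. the alarm of token $i$ equals
$$\text{constant}+\frac{X_i+\sum_jX_j}{w_i},\qquad X_j=\sum_{\nu\le T_1/w_j}(T_1-\nu w_j)(g_j^\nu-1),$$
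up to an error $\lesssim H^{2/3}$. Indeed, these coefficients differ from those of Claim 6 by $\lesssim H^{1/3}$, and Hoeffding's inequality bounds the effect of the differences.

The $X_j$ are independent, with standard deviations $H^{2+O(\varepsilon)}$ and Berry–Esseen errors $\lesssim H^{-1/3}$. The matrix $I+\mathbf 1\mathbf 1^{\rm T}$ is invertible. Hence the alarm vector lies w.o.p. in a cube of side $\lesssim H$, and lies in any given cube of side $H^{3/4}$ with probability $\lesssim H^{-r/4}$.

The event $E^+$ confines $\alpha_k-\alpha_l$ to two intervals of length $\lesssim H^{3/4}$. It also confines some $\alpha_j-\alpha_i$, with $j\notin\{k,l\}$, to $O(H^{0.004})$ intervals of length $O(H^{0.95})$. These two differences are linearly independent, so
$$\Pr(E^+)\lesssim H^{-1/4-0.046}.$$

Now condition instead on the history up to ring $Q-\lfloor H^{1/2}\rfloor$ of $l$. By Claim 7(a), $E$ has conditional probability $\lesssim H^{-3/4}$. By Claim 6, w.o.p. the remaining alarms are within $\lesssim H^{3/4}$ of their default values. Weights change by $\lesssim H^{1/2}$. So either $E$ has conditional probability $H^{-\omega(1)}$, or $E^+$ has conditional probability at least $1/2$. Thus
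$$\Pr(E)\lesssim H^{-3/4}\Pr(E^+)+H^{-\omega(1)}\lesssim H^{-1.046}.\qquad\Box$$

**Claim 9.** *Suppose an uncrowded collision occurs with all weights in $[H^{1-\varepsilon},2H^{1+\varepsilon}]$, and is resolved by Claim 1(c). The probability of another collision within $4H^{1.001}$ ticks is $O(H^{-0.05})$.*

*Proof of Claim 9:* Let $z$ be the weight of the lighter new token. W.o.p. the gain in this period is $O(H^{0.6})$. The other tokens ring $O(H^{0.002})$ times, always within $H^{0.7}$ of the progressions in the definition of crowded. So they do not collide with one another, and none rings in the first $H^{0.95}/2$ ticks.

Suppose $z\le H^{0.9}$. For each of their rings, condition on the state $H^{0.94}$ ticks earlier, when its alarm is already set. By Claim 2, all weights are then at least $cH^{0.475}$, and the light token weighs at most $2H^{0.9}$. Claim 7(a), with $Q=0$, bounds the collision probability by $O(H^{-0.06})$. Summing over the rings gives the bound.

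Suppose $z>H^{0.9}$. There are $O(H^{0.101})$ rings in all, each within $O(H^{0.202})$ of its due time. The other new weight is $x+y-z+O(1)$. Each of the $O(H^{0.103})$ pairs of rings that could collide therefore confines $z$ to an interval of length $O(H^{0.202})$. By Claim 1(c), each value of $z$ has probability $O(H^{-0.49})$, which suffices. $\Box$

*Proof of Part 1:* Assume $w_k\le w_l$, and run the free process through the window. After the warm-up, $l$ rings $O(T/w_l)$ times. By Claim 7(a), each ring collides with $k$ with probability $O(1/w_k)$. This is the upper bound.

For the lower bound, take a ring $Q$ of $l$ due in $[T/3,2T/3]$, and take $q$ from Claim 7(b). Call $P$ *promising* if $0\le D_q^P\le q^{3/2}$ and the run defining $D_q^P$ is uncrowded at ring $Q$. The actual coins $P-q,\dots,P-1$ of $k$ are all default with probability $4^{-q}$, independently of that run. So Claims 7(b) and 8 show that the expected number of promising $P$ is at least $c/w_k$.

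If $P$ is promising, some assignment of these $q$ coins makes one of the rings $P-q,\dots,P$ of $k$ collide with $l$. Suppose otherwise. By Claim 6, any assignment moves rings in this stretch by at most $H^{O(\varepsilon)}$. As the state is uncrowded, only the order between rings of $k$ and rings of $l$ can change.

Give the first $q/2$ coins $g=1$, with $\xi=1$ in half of them. Exchanging $\xi$ and $\zeta$ in one of these coins moves the later rings of $k$ by one tick. There is no collision before or after the exchange, so no order changes and nothing else moves. We can do this $q/4$ times in either direction. Hence, whatever the remaining coins, rings $P-q/2,\dots,P$ of $k$ are more than $q/4$ ticks from every ring of $l$.

Now change $g$ by one in one of the last $q/100$ coins. As long as the order is unchanged, this moves each ring of $k$ or $l$ by at most $q/40$. By induction on time, the order never changes. Thus $\alpha_k^P-\alpha_l^Q$ has the same sign when these coins all have $g=0$ as when they all have $g=2$. But Claim 6 gives the values $D_q^P-\Omega(q^2)$ and $D_q^P+\Omega(q^2)$, a contradiction.

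Let $N$ count the collisions of $k,l$ after the warm-up. The assignment just found has probability $4^{-q}$, and each collision arises from $O(1)$ pairs $(P,Q)$. So $\mathbb EN\ge cT/(w_kw_l)$. Restarting at a collision and summing Claim 7(a), we find that the expected number of later collisions is $O(1)$. Hence $\mathbb EN^2=O(\mathbb EN)$, and
$$\Pr(N\ge1)\ge cT/(w_kw_l).$$

It remains to check that the first of these collisions is usually regular. By Claim 8, it is crowded with probability $o(T/(w_kw_l))$. If it is uncrowded, no third token collides at that tick or in the preceding $H^{1.001}$ ticks. Finally, by Claim 7(a), the probability of two collisions after the warm-up that are at least $H^{1.001}$ apart is
$$O\Big(\frac T{a^2}\Big(\frac T{a^2}+H^{-0.0004}\Big)\Big)=o\Big(\frac T{w_kw_l}\Big),$$
because $T/a^2=O(H^{-8\varepsilon})$ and $w_kw_l/a^2\le H^{4\varepsilon}$. $\Box$

*Proof of Part 2:* Put $\delta=\varepsilon/(10r)$. For a collision of the true dynamic at clock $m$, let $u$ be the time since the previous one. We first show that almost surely, for large $m$:

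- **(i)** If $u\ge m^{0.5005}$, every token involved weighs at most $m^\delta\sqrt u$.
- **(ii)** If $u\ge m^{1-\varepsilon/2}$, the collision is regular, and the next collision satisfies the hypothesis of (i).

We may assume (2), Claim 3, and the conclusions of Claim 2 between collisions. It suffices to bound the failure probability in each dyadic range by a negative power of $H$.

For (i), fix the previous collision and a power of two $u_0$ with $u_0\le u<2u_0$. There are $O(\ln^2H)$ choices. Cut $[u_0,2u_0)$ into $H^\delta$ intervals of length $\tau=u_0H^{-\delta}$, and restart $\tau$ ticks before each. All weights then lie between $c\sqrt{u_0}$ and $H\ln H$. If $w_l\ge\max(w_k,H^\delta\sqrt{u_0})$, Claim 7(a) bounds the probability that $k,l$ collide in the interval by
$$O\big(\tau/(w_kw_l)+(w_l/\tau)^{1/2}\big)=O(H^{-2\delta}).$$
The total is $O(H^{-\delta}\ln^2H)$.

For (ii), note that $u$ is much longer than a window. So the window began balanced and contains no earlier collision. Cut the dyadic range into intervals of length $H^{1.9}$, and restart $H^{1.9}$ ticks before each. Only balanced restarts matter, and these cover $O(H^{1+\varepsilon})$ rings in all.

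By Claims 7 and 8, each ring collides with a given lighter token with probability $O(H^{-1+\varepsilon})$, and does so in a crowded state with probability $O(H^{-1.04})$. A fraction $O(H^{-0.1+10\varepsilon})$ of the intervals meet a warm-up. Together with Claim 9, this bounds the failure probability by $O(H^{-0.03})$.

Now let $S_j$ be the total weight of the $j$ lightest tokens. Start at the end of a late long stretch. We show by induction that every subsequent collision satisfies the hypothesis of (i), and that
$$S_j\ge G\,m^{-2\delta(r-j)}\qquad(2\le j\le r).\tag{4}$$
Initially (4) holds by Claim 2 and (2). It persists between collisions, since every weight rises by at least the gain.

A collision involves a token of weight at least $S_2/2$. So (i), (4) and (2) give $u\ge m^{1-5\delta r}=m^{1-\varepsilon/2}$, and (ii) applies.

It remains to check (4) after this collision. For $j=r$ it is automatic. For $j<r$, let $v\ge S_{j+1}/r$ be the $(j+1)$-st lightest weight beforehand.

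- If the collision involves a weight of at least $v$, then by (i) and Claim 2 all weights were at least $c\sqrt u\ge cvm^{-\delta}$. All but one still are, so $S_j\ge cvm^{-\delta}$.
- Otherwise the collision is among the $j$ lightest tokens. Afterwards, either $S_j$ is still their total weight, which has risen by at least the gain, or $S_j\ge v$.

In each case (4) persists. Hence every subsequent collision is regular. $\Box$
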